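# Extreme duration scenarios in robust project scheduling: a sharp bound for absolute and relative regret

Claude

*Autonomous unpublished manuscript*

This paper determines how much the extreme duration scenarios reveal about the regret of an earliest-start policy for a resource-constrained project. Artigues, Leus and Talla Nobibon proved that these scenarios attain the maximum absolute regret, and showed that they can miss the maximum relative regret. Suppose that every maximum duration is at most $\Delta$ times the corresponding minimum, and let $\mu\ge1$ and $\beta\ge0$. We prove that if the makespan of a policy is at most $\mu$ times the optimum plus $\beta$ in all extreme scenarios, then it is at most $\Lambda(\mu,\Delta)$ times the optimum plus $\beta$ in all scenarios. The function $\Lambda$ is explicit, grows at most logarithmically in $\Delta$, and is best possible for all values of the parameters. The case $\mu=1$ is the earlier theorem, and the case $\beta=0$ is a sharp bound on the relative regret. For interval durations we also describe scenarios that attain the maximum relative regret exactly.

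**Keywords:** project scheduling, RCPSP, robust optimization, relative regret, extreme scenarios.

## 1 Introduction

The resources of a project often have to be allocated while the activity durations are known only to lie within certain bounds. An *earliest-start policy* (ES-policy) settles all resource conflicts in advance by adding precedence constraints, and then starts each activity as early as possible. When no probabilities are available, such a policy can be judged by its *regret*. The *absolute* regret in a duration scenario is the amount by which the policy's makespan exceeds the optimal makespan for that scenario. The *relative* regret is this amount divided by the optimal makespan.

Artigues, Leus and Talla Nobibon [2] studied both criteria for the resource-constrained project scheduling problem (RCPSP). Their Theorem 1 states that the maximum absolute regret of an ES-policy is attained in an *extreme* scenario, in which each duration is at its minimum or its maximum. Their formulations and algorithms rest on this theorem. They also gave a counterexample for the relative regret, and partly for that reason did not pursue this criterion. This leaves open how far the extreme scenarios can underestimate the relative regret, and which scenarios should take their place.

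We make three contributions. The first and the third assume that each maximum duration is at most $\Delta$ times the corresponding minimum.

1. We extend the theorem of [2] to all guarantees of the form "at most $\mu$ times the optimum plus $\beta$", with $\mu\ge1$ and $\beta\ge0$. Such a guarantee carries over from the extreme scenarios to all scenarios when $\mu$ is replaced by an explicit value $\Lambda(\mu,\Delta)$ (Theorem 1). No smaller value is valid, for any choice of $\mu$, $\beta$ and $\Delta$ (Theorem 2).
2. For interval durations, we show that the maximum relative regret $\tilde\rho$ of a policy is attained in a scenario in which at least a fraction $1/(1+\lceil\tilde\rho\rceil)$ of the durations is extreme and the others are signed sums of these (Theorem 3 and Corollary 2). In particular, integer scenarios suffice when the bounds are integer.
3. We bound the loss incurred by minimizing the relative regret over the extreme scenarios only. We show that the optimal value itself can be underestimated by a factor of order $\log\Delta$ (Theorem 4).

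We also answer the complexity question posed in the concluding section of [2] (Proposition 1).

Section 2 reviews earlier work, and Section 3 contains the definitions and an example. The main bound is proved in Section 4. Section 5 treats exact worst-case scenarios and Section 6 the choice of a policy. Section 7 concludes.

## 2 Worst-case scenarios under regret criteria

Regret criteria in discrete optimization are surveyed by Kouvelis and Yu [16] and by Aissi et al. [1]. For subset-type problems with interval costs, extreme scenarios attain both the maximum absolute and the maximum relative regret (Averbakh [3]). Becker et al. [4] prove the corresponding statements for arbitrary feasible sets and polytopal uncertainty, provided that the objective is affine in the uncertain data. The optimal value is then a concave function of the data. These results do not cover projects, where the makespan of a policy is a maximum of path lengths and the optimal makespan need not be concave.

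For makespan objectives, a familiar argument raises the durations on one path and lowers all the others. Arguments of this kind appear in robust flow-shop scheduling [15] and in the criticality analysis of interval networks [9]. The closest result to ours is Theorem 1 of [2], which concerns the absolute regret only. Non-extreme worst cases are also known for other scheduling objectives, see for instance Drwal [8]. We are not aware of an earlier sharp comparison between extreme and arbitrary scenarios for the relative makespan regret.

Our proofs borrow several ideas. Rounding at a threshold is standard, and the constant $\Delta\ln\Delta/(\Delta-1)$, which is the limit of $\Lambda(\mu,\Delta)/\mu$ for large $\mu$, is familiar from randomly shifted geometric rounding (see e.g. Goemans and Kleinberg [12]). To obtain the exact function $\Lambda$, we replace the averaging over thresholds by a convexity argument. In Section 5 we turn a ratio into a parametric difference, as in Dinkelbach [7]; see Poursoltani and Delage [17] for absolute and relative regret in two-stage linear models. The linear program that results is a time/cost trade-off problem in the sense of Fulkerson [10] and Kelley [14], whose integrality is classical.

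## 3 Definitions and problem statement

We use the model of [2], omitting the dummy start and end activities.

### 3.1 Project scheduling

A project consists of a set $V=\{1,\dots,n\}$ of activities, a strict partial order $E$ on $V$ and a set $R$ of renewable resource types. Type $r$ has availability $b_r$, and activity $i$ occupies $b_{ir}\le b_r$ units of it.

The duration of activity $i$ lies in a non-empty set $P_i\subset\mathbb R_+$, which is finite or a closed bounded interval, with minimum $p_i^{\min}$ and maximum $p_i^{\max}$. A *scenario* is a vector $\mathbf p\in\mathcal P=P_1\times\dots\times P_n$. A duration $p_i$ is *extreme* if $p_i\in\{p_i^{\min},p_i^{\max}\}$, and a scenario is extreme if all its durations are. For $A\subseteq V$ we write $\mathbf p(A)=\sum_{i\in A}p_i$.

For a real number $\Delta>1$, the instance has *spread at most* $\Delta$ if $p_i^{\max}\le\Delta p_i^{\min}$ for all $i\in V$.

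### 3.2 Scheduling policies

Let $X\subseteq(V\times V)\setminus E$ be such that $E\cup X$ is acyclic. By the *chains* and *antichains* of $X$ we mean those of the transitive closure of $E\cup X$. The set $X$ is a *sufficient selection* if $\sum_{i\in A}b_{ir}\le b_r$ for every antichain $A$ of $X$ and every $r\in R$. We identify ES-policies [13] with sufficient selections and denote the set of all of them by $\mathcal X$.

The makespan of $X$ and the optimal RCPSP makespan in scenario $\mathbf p$ are (see [2, Section 3.2])

$$s(X,\mathbf p)=\max\{\mathbf p(C): C\text{ is a chain of }X\},\qquad s^*(\mathbf p)=\min_{Y\in\mathcal X}s(Y,\mathbf p).$$

A chain that attains the maximum is *critical*. Note that $s^*(\mathbf p)\ge\max_i p_i$.

### 3.3 Problem statement

The maximum absolute and relative regret of $X\in\mathcal X$ are

$$\rho^{\max}(X)=\max_{\mathbf p\in\mathcal P}\{s(X,\mathbf p)-s^*(\mathbf p)\},\qquad \tilde\rho^{\max}(X)=\max_{\mathbf p\in\mathcal P}\frac{s(X,\mathbf p)}{s^*(\mathbf p)}-1 .$$

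Whenever the relative regret is discussed, we assume that some $p_i^{\min}$ is positive, so that $s^*>0$ on $\mathcal P$. We write $\tilde\rho^{\rm ext}(X)$ for the maximum relative regret over the extreme scenarios only. Our aim is to find the best bound on $\tilde\rho^{\max}(X)$ in terms of $\tilde\rho^{\rm ext}(X)$ and $\Delta$, within a statement that covers the absolute regret as well.

### 3.4 Objective-function evaluation

Evaluating either regret is NP-hard because computing $s^*$ is. The concluding section of [2] asks for the complexity of the upper bound

$$\max_{\mathbf p\in\mathcal P}\{s(X,\mathbf p)-s(\emptyset,\mathbf p)\},\tag{1}$$

in which $s^*$ is replaced by the length of a longest chain of $E$. The following reduction shows that finding the worst scenario is hard in its own right. Related hardness results for criticality in interval networks are due to Chanas and Zieliński [5].

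**Proposition 1.** *Computing (1) for a given ES-policy $X$ is strongly NP-hard. The same holds for $\rho^{\max}(X)$ and $\tilde\rho^{\max}(X)$, even without resource constraints and with spread at most 2.*

**Proof:** We reduce from Monotone 3SAT, in which each clause has only positive or only negative literals. This problem is NP-complete [11, problem LO2]. List the $c\ge2$ clauses with the positive ones first.

Create an activity with duration set $[1,2]$ for each occurrence of a literal, and one isolated activity of fixed duration 3. In $E$, each positive occurrence of a variable precedes each negative occurrence of the same variable. The selection $X$ adds all further pairs that lead from a clause to a later clause. There are no resources, so $s^*(\mathbf p)=s(\emptyset,\mathbf p)$.

Every scenario satisfies $s(X,\mathbf p)\le2c$ and $s^*(\mathbf p)\ge3$. If both hold with equality, then each clause has an occurrence of duration 2 and no two such occurrences are complementary, so the formula is satisfiable. Conversely, a satisfying assignment yields both equalities if true occurrences receive duration 2 and false ones duration 1. Hence satisfiability is equivalent to (1) having the value $2c-3$, and also to $\tilde\rho^{\max}(X)=2c/3-1$. $\square$

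### 3.5 Example project

Take three activities without precedence or resource constraints, with $P_1=[2,20]$, $P_2=\{4\}$ and $P_3=\{5\}$, and let $X=\{(1,2)\}$. The ratio $s(X,\mathbf p)/s^*(\mathbf p)$ is $6/5$ for $p_1=2$ and $24/20$ for $p_1=20$, so $\tilde\rho^{\rm ext}(X)=0.2$. For $p_1=5$ the ratio is $9/5$, a relative regret of $0.8$.

Since $s^*$ varies by at most a factor $\Delta$ over $\mathcal P$, the theorem of [2] implies $\tilde\rho^{\max}(X)\le\Delta\,\tilde\rho^{\rm ext}(X)$. Here $\Delta=10$, so this bound is 2. The next section shows that $0.8$ is in fact the largest relative regret possible in any project with spread at most 10 and $\tilde\rho^{\rm ext}(X)=0.2$.

## 4 Extreme duration scenarios

### 4.1 From extreme scenarios to all scenarios

For $\Delta>1$ and $\mu\ge1$, put

$$\alpha=1-\frac1\Delta,\qquad q=1-\frac\alpha\mu\in[1/\Delta,1).$$

Let $g$ be the piecewise linear interpolation of the powers of $q$:

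$$g(a+t)=q^a(1-t+tq)\qquad\text{for integer }a\ge0\text{ and }0\le t\le1 .$$

This function is continuous and decreases strictly from 1 towards 0. We define $\Lambda(\mu,\Delta)$ as the unique solution of $g(\Lambda)=1/\Delta$. Explicitly,

$$\Lambda(\mu,\Delta)=m+\theta,\qquad m=\left\lfloor\frac{\ln\Delta}{\ln(1/q)}\right\rfloor,\qquad \theta=\frac{1-q^{-m}/\Delta}{1-q}\in[0,1).\tag{2}$$

For $\mu=1$ we have $q=1/\Delta$, and so $\Lambda(1,\Delta)=1$.

**Theorem 1.** *Let $X$ be an ES-policy, $\mu\ge1$ and $\beta\ge0$, and suppose that*

$$s(X,\mathbf p)\le\mu\,s^*(\mathbf p)+\beta\qquad\text{for every extreme scenario }\mathbf p.\tag{3}$$

*If the instance has spread at most $\Delta$, then*

$$s(X,\mathbf p)\le\Lambda(\mu,\Delta)\,s^*(\mathbf p)+\beta\qquad\text{for every }\mathbf p\in\mathcal P.\tag{4}$$

*For $\mu=1$, inequality (4) holds with factor 1 without any assumption on the spread.*

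The last sentence is Theorem 1 of [2], as one sees by taking for $\beta$ the largest absolute regret over the extreme scenarios.

**Proof:** Fix $\mathbf p\in\mathcal P$. The claim is trivial for $\mathbf p=\mathbf 0$. Otherwise we rescale all durations and $\beta$ so that $s^*(\mathbf p)=1$. Let $Y\in\mathcal X$ satisfy $s(Y,\mathbf p)=1$. Let $C$ be a critical chain of $X$ from which all activities of duration zero have been removed, and put $\ell=\mathbf p(C)=s(X,\mathbf p)$. We must show that $\ell-\beta\le\Lambda(\mu,\Delta)$, and we may assume $\ell>\beta$.

*Step 1: a sequence of extreme scenarios.* For $i\in C$ let $u_i=p_i^{\max}/p_i\ge1$. Renumber the activities so that $C=\{1,\dots,c\}$ and $u_1\le\dots\le u_c$. This numbering need not follow the order of the chain. For $j=0,\dots,c$, let $\mathbf p^j$ be the extreme scenario in which activities $1,\dots,j$ have maximum duration and all others have minimum duration.

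Put $x_j=p_1+\dots+p_j$, so that $x_0=0$ and $x_c=\ell$. Define $u(x)=1$ for $x\le0$ and $u(x)=u_j$ for $x_{j-1}<x\le x_j$, and let

$$U(x)=\int_0^xu(y)\,dy\qquad(x\le\ell).$$

Because $u$ is non-decreasing, $U$ is convex. It is affine on each interval $[x_{j-1},x_j]$, and $U(x_j)=p_1^{\max}+\dots+p_j^{\max}$. Also $U(x)\ge x$ for all $x\le\ell$, with equality for $x\le0$.

*Step 2: the optimal makespan in these scenarios.* We claim that

$$s^*(\mathbf p^j)\le U(x_j)-U(x_j-1)\qquad(j=0,\dots,c).\tag{5}$$

Let $D$ be a chain of $Y$, and let $I$ be the union of the intervals $(x_{i-1},x_i]$ over $i\in D\cap\{1,\dots,j\}$. Then $I\subseteq(-\infty,x_j]$, and $I$ has measure at most $\mathbf p(D)\le1$. Only the activities $1,\dots,j$ can be longer in $\mathbf p^j$ than in $\mathbf p$, and $u-1$ is non-negative and non-decreasing. Therefore

$$\mathbf p^j(D)\le\mathbf p(D)+\int_I(u-1)\le1+\int_{x_j-1}^{x_j}(u-1)=U(x_j)-U(x_j-1).$$

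This bounds $s(Y,\mathbf p^j)$ and proves (5).

The spread has not been used so far. If $\mu=1$, then (3) and (5) give

$$U(\ell)\le s(X,\mathbf p^c)\le U(\ell)-U(\ell-1)+\beta .$$

Hence $\ell-1\le U(\ell-1)\le\beta$, which proves the last sentence of the theorem. From here on the spread is at most $\Delta$.

*Step 3: a growth inequality.* The chain $C$ shows that

$$s(X,\mathbf p^j)\ge U(x_j)+\frac{U(\ell)-U(x_j)}\Delta=\alpha U(x_j)+\frac{U(\ell)}\Delta .$$

Define the convex function

$$W(x)=\alpha U(x)+\frac{U(\ell)}\Delta-\beta\qquad(x\le\ell).$$

By (3) and (5),

$$W(x_j)\le s(X,\mathbf p^j)-\beta\le\mu\,s^*(\mathbf p^j)\le\frac\mu\alpha\bigl(W(x_j)-W(x_j-1)\bigr).$$

Since $\alpha/\mu=1-q$, this says that $W(x_j-1)\le qW(x_j)$.

On $[x_{j-1},x_j]$, the function $W(x-1)-qW(x)$ is a convex function minus an affine one, and so it is convex. It is non-positive at both ends of the interval, and hence on the whole interval. We conclude that

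$$W(x-1)\le q\,W(x)\qquad\text{for all }x\in[0,\ell].\tag{6}$$

*Step 4: comparing $W(\beta)$ and $W(\ell)$.* Write $\ell-\beta=a+t$ with $a\ge0$ integer and $0\le t<1$, and put $y=\ell-a=\beta+t\in[0,\ell]$. Applying (6) $a$ times gives $W(y)\le q^aW(\ell)$. Since $\beta=t(y-1)+(1-t)y$, convexity and (6) yield

$$W(\beta)\le tW(y-1)+(1-t)W(y)\le(1-t+tq)W(y)\le g(\ell-\beta)\,W(\ell).$$

On the other hand, $W(\ell)=U(\ell)-\beta\ge\ell-\beta>0$, and $U(\beta)\ge\beta$ implies

$$W(\beta)\ge\alpha\beta+\frac{U(\ell)}\Delta-\beta=\frac{W(\ell)}\Delta .$$

Thus $g(\ell-\beta)\ge1/\Delta$. As $g$ is decreasing, $\ell-\beta\le\Lambda(\mu,\Delta)$. $\square$

The proof uses (3) only for scenarios in which the activities above their minimum duration form a chain of $X$. It also applies when at most $\Gamma$ activities may exceed their minimum duration. To see this, fix the activities with $p_i=p_i^{\min}$ at that value before applying the theorem, so that every extreme scenario used respects the same budget.

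### 4.2 Sharpness

**Theorem 2.** *For all $\Delta>1$, $\mu\ge1$ and $\beta\ge0$ there are an instance with spread at most $\Delta$ and an ES-policy $X$ such that (3) holds, with equality in some extreme scenario, and (4) holds with equality in a scenario with $s^*(\mathbf p)=1$.*

**Proof:** Take $m$ and $\theta$ from (2). The project has no precedence or resource constraints, so $s^*(\mathbf p)=\max_ip_i$. It consists of

- activities $j=1,\dots,m$ with $P_j=[q^{-j}/\Delta,\;q^{-j}]$;
- a possibly empty set of activities with fixed durations, each at most 1, whose sum is $\theta+\beta$;
- an activity $z$ of fixed duration 1.

The policy $X$ arranges all activities except $z$ in one chain.

Since $q^{-m}\le\Delta$, each $P_j$ with $j\le m$ contains 1. In the scenario with $p_1=\dots=p_m=1$ we have $s^*(\mathbf p)=1$ and $s(X,\mathbf p)=m+\theta+\beta$, which is equality in (4).

For $h=0,\dots,m$ define

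$$L_h=\theta+\sum_{j=1}^hq^{-j}+\frac1\Delta\sum_{j=h+1}^mq^{-j}.$$

By (2),

$$L_0=\frac{1-q^{-m}/\Delta}{1-q}+\frac{q^{-m}-1}{\Delta(1-q)}=\frac\alpha{1-q}=\mu .$$

Moreover $L_h-L_{h-1}=\alpha q^{-h}=\mu(q^{-h}-q^{-h+1})$ for $h\ge1$. Hence

$$L_h=\mu q^{-h}\qquad(h=0,\dots,m).\tag{7}$$

Now let $\mathbf p$ be extreme. Let $h$ be the largest index in $\{1,\dots,m\}$ whose activity has maximum duration, with $h=0$ if there is none. Then $s^*(\mathbf p)=q^{-h}$ and

$$s(X,\mathbf p)\le\max\{1,L_h+\beta\}=\mu\,s^*(\mathbf p)+\beta .$$

Equality holds when all of $1,\dots,h$ have maximum duration. $\square$

Up to scaling, the project of Section 3.5 is the case $\Delta=10$, $\mu=1.2$, $\beta=0$.

### 4.3 The relative regret

**Corollary 1.** *Let the spread be at most $\Delta$, let $X$ be an ES-policy and put $\eta=\tilde\rho^{\rm ext}(X)$. Then*

$$1+\tilde\rho^{\max}(X)\;\le\;\Lambda(1+\eta,\Delta)\;\le\;\frac{\Delta\ln\Delta}{\Delta-1}\,(1+\eta).$$

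*The first inequality is attained for every $\eta\ge0$ and $\Delta>1$, and the constant in the second cannot be lowered for any $\Delta$. For $\eta\le1/\sqrt\Delta$, the first inequality reads*

$$\tilde\rho^{\max}(X)\le\frac{\Delta\eta\,(1+\eta)}{1+\Delta\eta}.$$

**Proof:** The first inequality and its sharpness are Theorems 1 and 2 with $\mu=1+\eta$ and $\beta=0$.

The convexity of $q^x$ and the inequality $1-v\le e^{-v}$ give $q^x\le g(x)\le e^{-(1-q)x}$. Therefore

$$\frac{\ln\Delta}{\ln(1/q)}\le\Lambda(\mu,\Delta)\le\frac{\mu\ln\Delta}\alpha.\tag{8}$$

The upper bound is the second inequality. Its constant is best possible because $\mu\ln(1/q)\to\alpha$ as $\mu\to\infty$.

Finally, let $t=\eta/q=\Delta\eta(1+\eta)/(1+\Delta\eta)$. If $\Delta\eta^2\le1$, then $t\le1$ and

$$g(1+t)=q-\eta(1-q)=1-\mu(1-q)=1/\Delta ,$$

so $\Lambda(\mu,\Delta)=1+t$. $\square$

## 5 Evaluation of the maximum relative regret of an ES-policy

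We now look for scenarios that attain the maximum exactly. For $\lambda>0$ define

$$\rho_\lambda(X,\mathbf p)=s(X,\mathbf p)-\lambda\,s^*(\mathbf p).$$

For $\lambda=1$ this is the absolute regret. For $\lambda=1+\tilde\rho^{\max}(X)$ its maximum over $\mathcal P$ is zero, and its maximizers are exactly the scenarios of maximum relative regret.

**Theorem 3.** *Suppose that every $P_i$ is an interval. Let $X$ be an ES-policy, $\lambda>0$ and $\kappa=\lceil\lambda\rceil$. Then $\rho_\lambda(X,\cdot)$ has a maximizer $\mathbf p\in\mathcal P$ with the following properties:*

*(a) at least $n/\kappa$ durations are extreme;*

*(b) every duration is a linear combination of the extreme durations of $\mathbf p$ with coefficients in $\{-1,0,1\}$;*

*(c) all activities outside one critical chain of $X$ have minimum duration.*

*For every $\lambda>0$ and every positive multiple $n$ of $\kappa$, the number in (a) is best possible.*

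**Proof:** Let $\rho$ be the maximum of $\rho_\lambda(X,\cdot)$. In some maximizing scenario, let $C$ be a critical chain of $X$ and $Y$ an optimal policy. Consider the following linear program in starting times $S_i$, finishing times $F_i$ and a makespan $Z$:

$$\max\ \sum_{i\in C}(F_i-S_i)-\lambda Z$$

subject to

$$\begin{aligned}
&0\le S_i,\quad F_i\le Z&&\forall i\in V,\\
&F_i\le S_j&&\forall(i,j)\in E\cup Y,\\
&p_i^{\min}\le F_i-S_i\le p_i^{\max}&&\forall i\in C,\\
&F_i-S_i=p_i^{\min}&&\forall i\in V\setminus C.
\end{aligned}$$

A feasible solution defines a scenario $p_i=F_i-S_i$ with $\mathbf p(C)\le s(X,\mathbf p)$ and $Z\ge s^*(\mathbf p)$. Its value is therefore at most $\rho_\lambda(X,\mathbf p)\le\rho$. The value $\rho$ is reached by taking the schedule of $Y$ in the maximizing scenario and shortening the activities outside $C$ to their minimum. Consequently every optimal solution defines a maximizer in which $C$ is critical, so (c) holds for it.

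Since $\lambda>0$, the optimal solutions form a bounded face of the feasible region. Choose a vertex of this face with the largest $Z$, and let $\mathbf p$ be its scenario. Call an activity extreme if its duration in $\mathbf p$ is, and let $e$ be the number of extreme activities. Every non-extreme activity belongs to $C$ and has positive duration. Let $0=t_0<t_1<\dots<t_d$ be the distinct numbers among 0 and the values of the variables.

Form a graph on $\{t_0,\dots,t_d\}$ with an edge between $S_i$ and $F_i$ for each extreme activity $i$. Suppose that it has a component that does not contain $t_0$. Add the same small number $\varepsilon$, of either sign, to all variables whose values lie in this component. Equal values remain equal, the order of distinct values is preserved, and extreme durations do not change. The other durations stay inside their intervals. Both perturbations are thus feasible, which is impossible at a vertex.

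The graph is therefore connected, and $e\ge d$. Following a simple path from $S_i$ to $F_i$ expresses $p_i$ as required in (b).

Next, suppose that $\kappa$ non-extreme activities $i$ satisfy $S_i\le t_{h-1}$ and $F_i\ge t_h$ for the same $h$. Add a small $\varepsilon>0$ to the finishing times of these $\kappa$ activities, to $Z$, and to both $S_j$ and $F_j$ for every $j$ with $S_j\ge t_h$. Any finishing time that increases was at least $t_h$, so all successors of its activity move as well, and the solution remains feasible. The objective changes by $(\kappa-\lambda)\varepsilon\ge0$ and $Z$ increases, which contradicts the choice of the vertex.

Each non-extreme activity covers at least one of the $d$ intervals $[t_{h-1},t_h]$, and each of these is covered by at most $\kappa-1$ such activities. Hence

$$n-e\le(\kappa-1)d\le(\kappa-1)e,$$

which is (a).

For sharpness, let $E$ arrange $n/\kappa$ blocks in series, each consisting of $\kappa$ mutually unrelated activities, and let there be no resources. In each block one activity has fixed duration 2 and the others have $P_i=[1,3]$. Let $X$ extend $E$ to a linear order. A block whose longest duration is $M\ge2$ contributes at most

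$$2+(\kappa-1-\lambda)M\le2(\kappa-\lambda)$$

to $\rho_\lambda$. Since $\kappa-1<\lambda$, the contribution equals $2(\kappa-\lambda)$ precisely when all durations in the block are 2. The unique maximizer thus has exactly $n/\kappa$ extreme durations. $\square$

For $\lambda=1$, part (a) is once more the theorem of [2]. For $\lambda=1+\tilde\rho^{\max}(X)$ we obtain its counterpart for the relative regret.

**Corollary 2.** *If every $P_i$ is an interval, then the maximum relative regret of an ES-policy $X$ is attained in a scenario that satisfies (b) and (c) and has at least $n/(1+\lceil\tilde\rho^{\max}(X)\rceil)$ extreme durations. If all interval bounds are integer, then this scenario is integer.*

With integer bounds, replacing each interval by its integer points therefore leaves the maximum relative regret of every policy unchanged. For $\lambda=\kappa$, the series project in the proof has $\tilde\rho^{\max}(X)=\kappa-1$, so the count in the corollary is attained as well. The restriction to intervals is needed for this count: in the two-activity example with finite sets in [2, Section 3.5], the unique worst case has no extreme duration.

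## 6 Relative minimax-regret optimization

The problem RR-RCPSP of [2] asks for $\tilde\rho^*=\min_{X\in\mathcal X}\tilde\rho^{\max}(X)$. Its *extreme-scenario relaxation* asks for $\tilde\rho^*_{\rm ext}=\min_{X\in\mathcal X}\tilde\rho^{\rm ext}(X)$. If the spread is at most $\Delta$ and $X$ is optimal for the relaxation, Corollary 1 gives

$$1+\tilde\rho^*_{\rm ext}\;\le\;1+\tilde\rho^*\;\le\;1+\tilde\rho^{\max}(X)\;\le\;\Lambda(1+\tilde\rho^*_{\rm ext},\Delta).\tag{9}$$

The policy in Theorem 2 contains arcs that no resource constraint requires, so one might hope for a better bound once the policy is optimized. The next theorem limits this hope, both for the policy and for the optimal value.

**Theorem 4.** *There are instances with spread at most $\Delta$, no precedence constraints and one resource type with the following properties.*

*(a) For any $1<\mu<\Delta$: we have $1+\tilde\rho^*_{\rm ext}=1+\tilde\rho^*=\mu$, and some optimal policy $X$ of the relaxation has $1+\tilde\rho^{\max}(X)=\Lambda(\mu,\Delta)$.*

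*(b) For any $\mu>1$ and $\Delta\ge2$: we have $1+\tilde\rho^*_{\rm ext}\le\mu$ and*

$$1+\tilde\rho^*\ge\Lambda(\mu,\Delta)-2-2\mu\ln(4\mu).$$

**Proof:** We call the resource units *machines*, and the activities that need one unit *jobs*. All other activities need no resources. By Dilworth's theorem [6], a finite partial order without antichains of more than $M$ elements is a union of $M$ chains. With $M$ machines and $Mk$ jobs, every policy therefore has a chain of $k$ jobs.

(a) Start from the project of Theorem 2 with $\beta=0$, and call its policy $X_0$. Choose an integer $k\ge1$ with $\mu/k+\mu/\Delta\le1$. Add $k$ machines and $k^2$ jobs with duration set $[\mu/(k\Delta),\,\mu/k]$. Because of activity $z$, we have $s^*\ge1$ in all scenarios.

Given any policy, set the $k$ jobs of one chain to their maximum and all other activities to their minimum. The policy then has makespan at least $\mu$. Placing one long job and $k-1$ short jobs on each machine shows that $s^*=1$. Hence $1+\tilde\rho^*_{\rm ext}\ge\mu$.

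Let $B$ arrange the jobs in $k$ disjoint chains of $k$ jobs each. These chains never have length above $\mu$, so $s(B,\mathbf p)\le\mu s^*(\mathbf p)$ in all scenarios. Thus $1+\tilde\rho^*_{\rm ext}=1+\tilde\rho^*=\mu$.

By Theorem 2, the policy $X=B\cup X_0$ also has ratio at most $\mu$ in every extreme scenario, so it is optimal for the relaxation. When $p_1=\dots=p_m=1$ and all jobs have minimum duration, we have $s^*(\mathbf p)=1$ and $s(X,\mathbf p)=\Lambda(\mu,\Delta)$. Together with (9), this proves (a).

(b) Let $k\ge0$ be the largest integer with $\sum_{j=1}^kq^{-j}\le\Delta/2$. Then $k\le m$. Since $\Delta\ge2$, we have $\ln(1/q)\ge1-q\ge1/(2\mu)$. The maximality of $k$ gives

$$\frac{q^{-m}}2\le\frac\Delta2<\frac{q^{-k-1}}{1-q}\le2\mu\,q^{-k-1}.$$

It follows that $m-k-1<2\mu\ln(4\mu)$, and so $k>\Lambda(\mu,\Delta)-2-2\mu\ln(4\mu)$. It remains to construct an instance with $1+\tilde\rho^*_{\rm ext}\le\mu$ and $1+\tilde\rho^*\ge k$. For $k=0$, a single activity of fixed duration 1 will do.

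For $k\ge1$, take $2k$ machines, an activity $z$ of fixed duration 1, and $2k$ jobs of each type $j=1,\dots,k$. Jobs of type $j$ have duration set $[q^{-j}/\Delta,\,q^{-j}]$.

Consider the policy with $2k$ disjoint chains, each containing one job of every type. In an extreme scenario, let $h$ be the largest type of which some job has maximum duration, with $h=0$ if there is none. Then $s^*\ge q^{-h}$, and by (7) every chain has length at most $L_h=\mu q^{-h}$. Hence $1+\tilde\rho^*_{\rm ext}\le\mu$.

Now take any policy and a chain of $k$ of its jobs. Give these jobs duration 1 and all other jobs their minimum duration. The policy has makespan at least $k$. An alternative schedule puts each of the $k$ chosen jobs on its own machine, and at most two jobs of each type on each of the other $k$ machines. The load of these other machines is at most $(2/\Delta)\sum_{j=1}^kq^{-j}\le1$. Thus $s^*=1$, and $1+\tilde\rho^*\ge k$. $\square$

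The additive term in (b) does not depend on $\Delta$. By (8), for every fixed $\varepsilon>0$ the relaxation can thus have optimal value at most $\varepsilon$ while every policy has a maximum relative regret of order at least $\log\Delta$.

## 7 Summary and conclusions

For ES-policies in projects with spread at most $\Delta$, we have determined exactly how a makespan guarantee $\mu s^*+\beta$ deteriorates on passing from the extreme scenarios to all scenarios. The additive term is preserved and the factor becomes $\Lambda(\mu,\Delta)$. This contains the extreme-scenario theorem of Artigues, Leus and Talla Nobibon and gives a sharp bound for the relative regret. For interval durations, an exact worst case for the relative regret can be built from signed sums of extreme durations, and it is integer when the bounds are.

Two questions about the relaxation remain. Theorem 4(b) determines the largest gap between the two optimal values only up to an additive term that depends on $\mu$. Theorem 4(a) concerns one of several optimal policies, and we do not know whether a careful choice among them improves on (9).
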